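\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\an}{\mathbf{a}}

\title{Local Information and GUE Statistics in a Model for the Buses of Cuernavaca}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $n$ buses on a circular route, subject to independent Brownian noise, in a steady state in which no two buses meet. All drivers correct their speed by the same function of the current distances to the $R$ buses ahead and the $R$ buses behind, where $n\ge 4R$. We prove that the least mean square correction exceeds its value under complete information by an amount of exact order $R^{-2}$. As $R\to\infty$, every rule with excess $O(R^{-2})$ reproduces the statistics of the unitary ensemble on stretches of $o(R)$ buses, in total variation for the joint law of the spacings and up to an additive $o(1)$ for the number variance. For large $R$, every such rule stays at a positive total variation distance from these statistics on stretches longer than a constant multiple of $R$. All estimates are uniform in $n$.
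\end{abstract}

\maketitle

\section{Introduction}

The buses of Cuernavaca run without a timetable. Each driver owns his bus, loses passengers if he follows another bus too closely, and pays people posted along the route to tell him when the previous bus went by. Krb\'alek and \v{S}eba~\cite{KS} recorded the arrivals on one line and made two observations. First, the spacings between buses follow the Gaussian Unitary Ensemble (GUE). Second, the number variance follows GUE only for intervals of up to about three mean spacings, and is larger beyond that. They attributed the second observation to the fact that a driver positions himself between his two neighbors. As to the first, they viewed the buses as a gas and speculated that ``whenever the information contained in the gas is minimized its properties are described by GUE.''

Baik, Borodin, Deift and Suidan~\cite{BBDS} modeled the buses by Poisson walks conditioned not to intersect, and obtained GUE statistics in a scaling limit. This conditioning involves the future of the whole fleet. Rewritten as an instruction to the drivers, it requires each of them to know where all the others are. The authors of~\cite{BBDS} argue informally that a system with short range interactions should be compared with GUE only through its short range statistics. Our goal is to derive both the agreement with GUE and its breakdown from a model in which the drivers have only local information, and to determine how the range of the agreement depends on the range of the information.

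In our model $n$ buses on a circular route are perturbed by independent Brownian motions. The drivers correct their speeds so that no two buses ever meet, and the system is in a steady state. All drivers use the same rule, which is an arbitrary function of the current distances to the $R$ buses ahead and the $R$ buses behind, with $n\ge4R$. The effort of a rule is the mean square of the correction. There is no conditioning, no prescribed potential and no temperature to adjust. We prove the following, uniformly in $n$.

\begin{itemize}
\item The least effort among such rules exceeds the least effort under complete information by an amount between $cR^{-2}$ and $CR^{-2}$ (Theorem~\ref{T1}). Call a rule efficient if its excess is $O(R^{-2})$.
\item As $R\to\infty$, \emph{every} efficient rule has GUE statistics on stretches of $L=o(R)$ buses. This holds in total variation for the joint law of $L$ consecutive spacings, and up to an additive $o(1)$ for the number variance (Theorem~\ref{T2}).
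\item For large $R$, \emph{no} efficient rule has GUE statistics in total variation once $L$ exceeds a constant multiple of $R$. If the rule is also reversible, the variance of the total length of $L$ spacings is at least of order $L/R$ for $R\le L\le n/5$, whereas for GUE it is logarithmic (Theorem~\ref{T3}).
\end{itemize}
Since the route is a circle, the comparison is made with the Circular Unitary Ensemble (CUE) of size $n$, which has the same local limit as GUE.

The paper is organized as follows. Section~\ref{S2} describes the model, and Section~\ref{S3} determines the cost of local information. In Section~\ref{S4} we analyze the limit $R\to\infty$, $L/R\to0$; the main result on the spacings and the number variance is stated at the end of that section. Section~\ref{S5} treats longer stretches.

Under complete information the optimal rule is Dyson's Brownian motion~\cite{Dyson}, that is, Brownian motions conditioned not to collide~\cite{HW}. This is an instance of the classical relation between conditioning and control. The closest rigorous work is that of Carmona, Cerenzia and Palmer~\cite{CCP} who, also motivated by~\cite{KS}, obtain Dyson's Brownian motion as a Nash equilibrium and as the choice of a central planner. Their equilibrium drifts depend on the positions of all the players. Local models for the buses, with a parameter fitted to the data, are studied numerically in~\cite{KS2,Warchol}. Logarithmic gases truncated to finitely many neighbors appear already in~\cite{KS}, and their intermediate statistics are analyzed in~\cite{BGS,PKP}; the rule in our upper bound is a reweighted gas of this kind. For linear systems, limitations of local feedback are proved in~\cite{BJMP}, and conditions under which its cost decays exponentially in the range are given in~\cite{Shin}.

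Our analysis uses the inequalities of Cram\'er--Rao and Brascamp--Lieb~\cite{BL}, Girardeau's correspondence between impenetrable particles and free fermions~\cite{Girardeau}, and Kronig's identity~\cite{Kronig}. The idea that a small relative Fisher information controls local eigenvalue statistics is central to the work of Erd\H{o}s, Schlein and Yau~\cite{ESY}. The proof of Theorem~\ref{T2} uses only the Fisher information of the steady state, so the theorem confirms a version of the speculation in~\cite{KS}, with Fisher's information in place of Shannon's.

Finally, we note what is not proved. Our drivers share a rule that is good for all of them, and we do not claim that it is a Nash equilibrium. The lower bounds concern rules without memory, although Theorem~\ref{T2} allows arbitrary memory. The constants are too crude to give a numerical prediction for $R=1$.

\section{Basic Model}\label{S2}

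Let $n\ge4$ buses travel on a circle of length $n$. We lift their positions to an increasing sequence $(x_i)_{i\in\mathbb Z}$ with $x_{i+n}=x_i+n$, and write
\[
g_i=x_{i+1}-x_i,\qquad y_k=x_k-x_0 .
\]
Other sequences indexed by the buses are $n$-periodic. The product $w\cdot v$, the norms $|w|$ and $\|w\|_1$, and the derivative $\partial_w=\sum w_i\partial/\partial x_i$ involve one period. The letters $c,C$ denote positive constants that do not depend on $n$, $R$ or $L$.

In a frame moving at the nominal speed of the line, the buses evolve by
\begin{equation}\label{sde}
dx_i=u_i\,dt+dB_i,\qquad 1\le i\le n .
\end{equation}
Here the $B_i$ are independent standard Brownian motions in some filtration, and the speed corrections $u_i$ are progressively measurable. Any other mean spacing or noise strength reduces to this case by a change of units. A \underline{steady policy} is a solution of \eqref{sde} such that
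\begin{itemize}
\item almost surely $g_i(t)>0$ for all $i$ and $t$;
\item the law of $(g(t),u(t))$ does not depend on $t$ and is invariant under $i\mapsto i+1$;
\item the \underline{effort} $e=\E u_0^2$ is finite.
\end{itemize}
A steady policy is a \underline{rule of range $R$} if $u_i=U(g_{i-R},\dots,g_{i+R-1})$ for some Borel function $U$.

Let $\mu$ be the law of the spacings. Note that $\E y_k=k$. We identify the set of spacings with the simplex $\{x_1<\dots<x_n<x_1+n\}$ in the hyperplane $\mathcal V=\{\sum_1^n x_i=0\}$, and functions of the spacings with translation invariant functions of $x$. The spacings of CUE have the law $\nu$ with density $\psi_*^2$, where
\[
\psi_*=\text{const}\prod_{1\le i<j\le n}\sin\frac{\pi(x_j-x_i)}n,\qquad
-\Delta\psi_*=ne_*\psi_*,\qquad e_*=\frac{\pi^2}3\Big(1-\frac1{n^2}\Big).
\]
The eigenvalue equation holds because $\psi_*$ is a multiple of $\det(e^{2\pi ipx_j/n})$, with $p=-\frac{n-1}2,\dots,\frac{n-1}2$. Dyson's drift is $b=\nabla\log\psi_*$, that is,
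\begin{equation}\label{b}
b_i=\sum_{k\ge1}\Big(\frac1{x_i-x_{i+k}}+\frac1{x_i-x_{i-k}}\Big).
\end{equation}
We call $\delta=e-e_*$ the \underline{excess} of the policy.

\begin{lemma}\label{L1}
For every steady policy, $\mu$ has a density $\psi^2$ with $\psi\ge0$ in $H^1_0$ of the simplex. With $s=\nabla\psi/\psi$,
\begin{equation}\label{basic}
\E s_0^2\le e,\qquad \E g_0^{-2}\le4\E s_0^2,\qquad \E(s_0-b_0)^2\le\E(u_0-b_0)^2=\delta .
\end{equation}
For a fixed sequence $w$ and a function $F$ of the spacings,
\begin{equation}\label{ibp}
2\E[F\,(w\cdot s)]=-\E\,\partial_wF
\end{equation}
in each of the following cases: $F$ is smooth in the open simplex, with $F=O(\sum g_i^{-1})$ and $\nabla F=O(\sum g_i^{-2})$; or $F\in L^2(\mu)$ is constant in the direction $w$, and the right side is read as $0$.
\end{lemma}

\begin{proof}
By It\^o's formula and steadiness,
\begin{equation}\label{steady}
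\E[u\cdot\nabla F+\tfrac12\Delta F]=0,\qquad F\in C_c^\infty(\mathcal V).
\end{equation}
We use a theorem of Bogachev and R\"ockner~\cite{BR} (see also \cite[\S3.1]{BKRS}). If a probability measure $\mu$ on a Euclidean space satisfies $\int(\bar u\cdot\nabla F+\frac12\Delta F)\,d\mu=0$ for all $F\in C_c^\infty$, with $\bar u\in L^2(\mu)$, then it has a density $\psi^2$ with $\psi\in H^1$. Moreover $\nabla\psi/\psi$ is the orthogonal projection of $\bar u$ onto the closure $\mathcal G$ of $\{\nabla F:F\in C_c^\infty\}$ in $L^2(\mu)$.

Take for $\bar u$ the component of $\E[u\mid g]$ along $\mathcal V$. Then $s\in\mathcal G$ and $u-s$ is orthogonal to $\mathcal G$, so $\E s_0^2\le e$. Since $\psi$ vanishes outside the simplex, it belongs to $H_0^1$. Hardy's inequality in the direction $\frac12(\partial_1-\partial_0)$ gives $\E g_0^{-2}\le\E(s_1-s_0)^2\le4\E s_0^2$.

In the first case, both sides of \eqref{ibp} are continuous in $\psi\in H_0^1$ by Hardy's inequality, and they agree for smooth $\psi$ of compact support. In the second case we integrate $F\,\partial_w(\psi^2)\in L^1$ along lines in the direction $w$.

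Hardy's inequality also gives $b\in L^2(\mu)$. Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[1,\infty)$. The gradients of $\chi(\log\psi_*+m)$ converge to $b$ in $L^2(\mu)$ as $m\to\infty$, so $b\in\mathcal G$. From \eqref{ibp} and $\operatorname{div}b+|b|^2=-ne_*$ we get $\E|s-b|^2=\E|s|^2-ne_*$. Hence
\[
\E|u-b|^2=\E|u-s|^2+\E|s-b|^2=\E|u|^2-ne_*=n\delta.\qedhere
\]
\end{proof}

Thus $\delta\ge0$, with equality only when $u=b$ and $\mu=\nu$. The next lemma bounds the Fisher information of $\mu$ in slowly varying directions. Set
\[
[w]^2=\sum_{i=1}^n\sum_{k\ge1}\frac{(w_{i+k}-w_i)^2}{k^2}.
\]

\begin{lemma}\label{L2}
For every steady policy with $\delta\le1$ and every fixed sequence $w$,
\[
\E(w\cdot s)^2+\E(w\cdot b)^2\le18[w]^2+\delta\|w\|_1^2 .
\]
\end{lemma}

\begin{proof}
By convexity and \eqref{basic}, $\E y_k^{-2}\le k^{-2}\E g_0^{-2}\le18k^{-2}$. By \eqref{b} and \eqref{ibp},
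\begin{equation}\label{cross}
2\E[(w\cdot b)(w\cdot s)]=\sum_{i=1}^n\sum_{k\ge1}(w_{i+k}-w_i)^2\,\E y_k^{-2}\le18[w]^2 .
\end{equation}
Add to this the inequality $\E(w\cdot(s-b))^2\le\delta\|w\|_1^2$.
\end{proof}

The \underline{tent} of radius $R\le n/2$ centered at $m$ is the periodic extension of $w_j=(1-|j-m|/R)_+$. It satisfies $\sum_i(w_{i+k}-w_i)^2\le\min(2k^2/R,\,2R)$, and therefore
\begin{equation}\label{tent}
\|w\|_1=R,\qquad [w]^2\le4 .
\end{equation}

We compare $\mu$ with $\nu$ through two quantities. For $1\le L\le n$, let $d(L)$ be the total variation distance between the laws of $(g_i)_{1\le i\le L}$ under $\mu$ and under $\nu$. Next, rotate the configuration by an independent uniform angle, and let $H(L)$ be the variance of the number of buses in a fixed arc of length $L$. We write $H_*(L)$ for this number variance under $\nu$.

These are statistics at a fixed time. If the nominal speed tends to infinity with $n$ fixed, then by continuity of the paths the arrival times at a checkpoint, multiplied by that speed, converge to the distances of the buses from the checkpoint. In that limit they are also the statistics of arrivals.

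\section{The Cost of Local Information}\label{S3}

We first construct some rules. Consider weights $(\theta_k)_{k\ge1}$ of one of two kinds. Either $1\le\theta_k\le2$ for $k\le R$ and $\theta_k=0$ for $k>R$, where $1\le R\le n/4$; or $\theta_k=1$ for all $k$. Put
\begin{equation}\label{rule}
u_i=\sum_{k\ge1}\theta_k\Big(\frac1{x_i-x_{i+k}}+\frac1{x_i-x_{i-k}}\Big).
\end{equation}
Then $u=\nabla\log\psi$, where $\psi=\text{const}\prod_{i=1}^n\prod_{k\le R}(x_{i+k}-x_i)^{\theta_k}$ in the first case and $\psi=\psi_*$ in the second.

We write $\hat f(q)=\sum_{j=1}^nf_je^{ijq}$. Sums over $q$ run over the nonzero points of $\frac{2\pi}n\mathbb Z\cap(-\pi,\pi]$. For $1\le M\le n$, at most $n/M$ of these points satisfy $|q|\le1/M$, and $\frac1n\sum_{|q|>1/M}|q|^{-a}\le C_aM^{a-1}$ for $a>1$. Set $D_k=y_k-k$ and
\[
\lambda_-(q)=\sum_{k\ge1}\theta_k\frac{2-2\cos kq}{\E y_k^2},\qquad
\lambda_+(q)=\sum_{k\ge1}\theta_k(2-2\cos kq)\,\E y_k^{-2}.
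\]

\begin{lemma}\label{L3}
For weights of either kind, \eqref{rule} defines a steady policy whose spacings have density $\psi^2$. If $f$ is real and $\sum_1^nf_j=0$, then
\begin{equation}\label{cov}
\Var(f\cdot x)\le\frac1n\sum_q\frac{|\hat f(q)|^2}{2\lambda_-(q)} .
\end{equation}
Moreover, with $R=\infty$ in the second case,
\begin{equation}\label{est}
\lambda_-(q)\ge c\min(Rq^2,|q|),\qquad 0\le\lambda_+(q)-\lambda_-(q)\le C|q|^{3/2},\qquad \sup_{k\ne0}\E\frac{D_k^4}{y_k^2}\le C .
\end{equation}
\end{lemma}

\begin{proof}
Start the diffusion with generator $\mathcal L=\frac12\Delta+u\cdot\nabla$ from $\mu=\psi^2dx$, and kill it at the boundary of the simplex. Its semigroup is symmetric with respect to $\mu$, so its law at any time is at most $\mu$. For $V=-\log\psi$, both $|\mathcal LV|$ and $|\nabla V|^2$ are $O(\sum g_i^{-2})$. This is $\mu$-integrable, since $\psi^2=O(\prod g_i^2)$. By It\^o's formula, $V$ almost surely stays bounded along the path on bounded time intervals. As $V\to\infty$ at the boundary, no killing occurs, and $\mu$ is invariant.

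The Hessian of $2V$ is the quadratic form
\[
\mathcal H(v)=2\sum_{i=1}^n\sum_{k\ge1}\theta_k\frac{(v_{i+k}-v_i)^2}{(x_{i+k}-x_i)^2},
\]
so $\mu$ is log-concave. The Brascamp--Lieb inequality \cite[Theorem 4.1]{BL} states that $\Var(f\cdot x)\le\E\sup_v\,[2f\cdot v-\mathcal H(v)]$. Define $z$ by $\hat z=\hat f/(2\lambda_-)$ and $\hat z(0)=0$. Then
\[
f\cdot v=2\sum_{i,k}\theta_k\frac{(z_{i+k}-z_i)(v_{i+k}-v_i)}{\E y_k^2}.
\]
Maximizing term by term,
\[
2f\cdot v-\mathcal H(v)\le2\sum_{i,k}\theta_k(z_{i+k}-z_i)^2\frac{(x_{i+k}-x_i)^2}{(\E y_k^2)^2}.
\]
The right side has expectation $f\cdot z$, which proves \eqref{cov}.

The function $\psi^2/g_0^2$ is also log-concave. By Pr\'ekopa's theorem, the density of $g_0$ is $t^2$ times a log-concave function of $t$. It has the same mass and mean as the Gamma density $\frac{27}2t^2e^{-3t}$, and the set where it exceeds that density is an interval. Hence a convex function has no larger an expectation under the law of $g_0$ than under the Gamma law, as one sees by subtracting the affine function that agrees with it at the ends of the interval. Since $y_k/k$ is an average of spacings, we obtain
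\[
\E y_k^2\le\tfrac43k^2,\qquad \E y_k^{-5/2}\le Ck^{-5/2}\qquad(k\ge1).
\]
The lower bound on $\lambda_-$ follows by keeping the terms with $k\le\min(R,\pi/|q|)$.

Keeping only the first term of $\lambda_-$ in \eqref{cov} gives $\E D_k^2\le k$. The law of $D_k$ is log-concave with mean zero, so $\E|D_k|^p\le C_pk^{p/2}$ for every $p\geq 1$. Markov's and H\"older's inequalities now give $\E[y_k^{-2};\,y_k<k/2]\le Ck^{-4}$. Consequently
\[
\E[D_k^4/y_k^2]\le4k^{-2}\E D_k^4+k^4\,\E[y_k^{-2};\,y_k<k/2]\le C .
\]
The same bound holds for negative $k$, because $-y_{-k}$ has the law of $y_k$.

For $y_k\ge k/2$ we have $y_k^{-2}\le k^{-2}-2D_kk^{-3}+CD_k^2k^{-4}$, and the right side is positive for $y_k<k/2$. Together with Jensen's inequality this gives
\[
k^{-2}-k^{-3}\le1/\E y_k^2\le\E y_k^{-2}\le k^{-2}+Ck^{-3}.
\]
Since $1-\cos kq\le C|kq|^{3/2}$, the bound on $\lambda_+-\lambda_-$ follows.
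\end{proof}

In particular $u=b$ is a steady policy, so $e_*$ is the least effort under complete information.

\begin{theorem}\label{T1}
Let $R\ge1$ and $n\ge4R$. Every rule of range $R$ has excess
\[
\delta\ge\frac1{5000R^2}.
\]
The rule \eqref{rule} with $\theta_k=1+k^2/R^2$ for $k\le R$, and $\theta_k=0$ for $k>R$, has excess $\delta\le C_0/R^2$, where $C_0$ is an absolute constant.
\end{theorem}

\begin{proof}
For the lower bound we may assume $\delta\le1$. Let $w$ be the tent of radius $R$ centered at $2R$. It moves only buses that driver $0$ cannot see, so $\E[u_0(w\cdot s)]=0$ by \eqref{ibp}. Applying \eqref{ibp} to $b_0$, and then Jensen's inequality twice,
\[
2\E[(u_0-b_0)(w\cdot s)]=\sum_{k\ne0}w_k\,\E y_k^{-2}\ge\sum_{R<k<3R}\frac{w_k}{k^2}\ge\frac1{4R}.
\]
By the Cauchy--Schwarz inequality, \eqref{basic}, Lemma~\ref{L2} and \eqref{tent}, we get $\delta(72+\delta R^2)\ge1/(64R^2)$. This implies $\delta R^2\ge1/5000$.

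For the upper bound, put $a_k=(1-\theta_{|k|})/k^2$. Thus $a_k=-R^{-2}$ for $0<|k|\le R$, and $a_k=k^{-2}$ for $|k|>R$. From the identity
\[
\frac1{y_k}=\frac1k-\frac{D_k}{k^2}+\frac{D_k^2}{k^2y_k}
\]
we obtain
\begin{equation}\label{split}
u_0-b_0=-\sum_{k\ne0}a_kD_k+\sum_{k\ne0}a_k\frac{D_k^2}{y_k}.
\end{equation}
Since $\sum|a_k|\le4/R$, the second sum has $L^2$ norm at most $C/R$ by \eqref{est}.

The sum $\sum a_kD_k$ has mean zero. Up to a constant it equals $f\cdot x$, where
\[
\hat f(q)=-\sum_{k\ge1}a_k(2-2\cos kq).
\]
The bound $|a_k|\le k^{-2}$ gives $|\hat f(q)|\le C|q|$. The weights were chosen so that $|\sum_{k\ge1}a_k|\le R^{-2}$, and the total variation of $(a_k)_{k\ge1}$ is at most $3R^{-2}$. Summation by parts therefore gives $|\hat f(q)|\le C/(R^2|q|)$ as well. By \eqref{cov} and \eqref{est},
\[
\Var(f\cdot x)\le\frac Cn\sum_{|q|\le1/R}\frac1R+\frac Cn\sum_{|q|>1/R}\frac1{R^4|q|^3}\le\frac C{R^2}.
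\]
Hence $\delta=\E(u_0-b_0)^2\le C_0/R^2$.
\end{proof}

We call a rule of range $R\le n/4$ \underline{$K$-efficient} if $\delta\le K/R^2$. By Theorem~\ref{T1}, every rule whose effort is within $R^{-2}$ of the infimum over rules of range $R$ is $(C_0+1)$-efficient.

The proof gives two further facts. For the plain truncation $\theta_k=\ind_{k\le R}$, the second bound on $\hat f$ is replaced by $|\hat f|\le4/R$, and we get $\delta\le CR^{-2}\log(2R)$. Theorem~\ref{T2} below therefore applies to the short range plasma of~\cite{BGS,PKP} at $\beta=2$. Also, the argument for the lower bound can be run with the tent of radius $1$ centered at $-2$. A rule of range $R\le n/4$ that looks only ahead thus has $\delta\ge1/5000$, however large $R$ is.

\section{The Double Scaling Limit}\label{S4}

We now show that a small excess forces GUE statistics up to the length $\delta^{-1/2}$. In this section the steady policy is arbitrary, and the configuration is rotated by an independent uniform angle. There are three steps: (a) we express $\delta$ as a bound on the energy of a state of free fermions; (b) we compare that state with the ground state inside an arc; (c) we estimate the long waves in the density of buses.

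(a) Let $\mathfrak h=L^2[-n/2,n/2)$, with the orthonormal basis $\phi_p(x)=n^{-1/2}e^{2\pi ipx/n}$, $p\in\mathbb Z+\frac{n-1}2$. Let $\an_p$ be the corresponding annihilation operators on the fermionic Fock space $\mathcal F(\mathfrak h)$. Let $P$ be the projection onto the $n$ modes with $|p|<n/2$, and let $Q=1-P$. The kernel of $P$ is
\[
P(x,y)=\frac{\sin\pi(x-y)}{n\sin(\pi(x-y)/n)} .
\]

Following~\cite{Girardeau}, let $\Psi\in\bigwedge^n\mathfrak h$ be the unit vector that is a positive multiple of $\psi$ on $x_1<\dots<x_n$. Recall that $\psi\in H_0^1$ and that $\psi$ is invariant under $i\mapsto i+1$. Hence $\Psi$ is in $H^1$ and satisfies the same boundary conditions as the $\phi_p$, periodic for odd $n$ and antiperiodic for even $n$. The law of the rotated configuration is $|\Psi|^2$, and
\[
\int|\nabla\Psi|^2=\E|s|^2\le n(e_*+\delta).
\]
The total momentum of $\Psi$ is zero, so $\langle\Psi,\an_p^*\an_{p'}\Psi\rangle=0$ for $p\ne p'$. The same construction applied to $\psi_*$ gives, up to a phase, the Slater determinant $\Psi_*$ of the range of $P$.

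Let $m_p=\|\an_p\Psi\|^2$ for $|p|>n/2$, and $m_p=1-\|\an_p\Psi\|^2$ for $|p|<n/2$. These are the probabilities of a particle and of a hole at $p$. Both $\Psi$ and $\Psi_*$ have $n$ particles, so the difference of their kinetic energies is $(2\pi/n)^2\sum_p|p^2-n^2/4|\,m_p$. This is at most $n\delta$. It follows that
\begin{equation}\label{exc}
\sum_p\Big||p|-\frac n2\Big|\,m_p\le\frac{n^2\delta}{16},\qquad
\sum_{|p|\le n/4}m_p\le n\delta,\qquad
\sum_pm_p\le2n\sqrt\delta .
\end{equation}
For the last bound, note that $m_p\le1$ and that at most $8r$ modes satisfy $||p|-n/2|\le r$, and take $r=n\sqrt\delta/8$.

(b) In the next lemma an arc of length at least $n$ means the whole circle.

\begin{lemma}\label{L4}
For every steady policy and every $\Lambda>0$, the laws of the configuration in $I=[-\Lambda,\Lambda]$ under $|\Psi|^2$ and $|\Psi_*|^2$ are at total variation distance at most $41(\Lambda\sqrt\delta)^{1/4}$.
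\end{lemma}

\begin{proof}
We may assume that $\delta>0$ and that the stated bound is less than $1$. Put $\ell=\Lambda^{1/2}\delta^{-1/4}$ and $J=[-\ell,\ell]$, so that $\sqrt{\Lambda/\ell}=(\Lambda\sqrt\delta)^{1/4}<1/41$. We construct a subspace that is invariant under $P$, carries few particles and holes, and almost contains $L^2(I)$. Let
\[
T=P\ind_JP+Q\ind_JQ,\qquad \Pi=\ind_{[1/2,1]}(T),\qquad \mathcal M=\Pi\mathfrak h .
\]
Then $0\le T\le1$, and $\Pi$ commutes with $P$. Since $\Pi\le2T$, we have $\langle\phi_p,\Pi\phi_p\rangle\le4\ell/n$.

In the factorization $\mathcal F(\mathfrak h)=\mathcal F(\mathcal M)\otimes\mathcal F(\mathcal M^\perp)$ we have $\Psi_*=\Omega\otimes\Omega'$, where $\Omega$ is the Slater determinant of $P\mathcal M$. Let $\mathcal N$ count the particles in $Q\mathcal M$ and the holes in $P\mathcal M$. On $\mathcal F(\mathcal M)$ this operator has spectrum in $\{0,1,2,\dots\}$, and its kernel is spanned by $\Omega$. By \eqref{exc},
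\[
\langle\Psi,\mathcal N\Psi\rangle=\sum_pm_p\langle\phi_p,\Pi\phi_p\rangle\le8\ell\sqrt\delta .
\]
So the reduced density matrix $\sigma$ of $\Psi$ on $\mathcal F(\mathcal M)$ satisfies $\langle\Omega,\sigma\Omega\rangle\ge1-8\ell\sqrt\delta$. The trace distance from $\sigma$ to the pure state $\Omega$ is at most $(1-\langle\Omega,\sigma\Omega\rangle)^{1/2}$. Hence every operator $0\le X'\le1$ acting on the factor $\mathcal F(\mathcal M)$ satisfies
\begin{equation}\label{onM}
|\langle\Psi,X'\Psi\rangle-\langle\Psi_*,X'\Psi_*\rangle|\le(8\ell\sqrt\delta)^{1/2}.
\end{equation}

Next we show that, in the trace norm,
\begin{equation}\label{eps}
\varepsilon:=\|(1-\Pi)\ind_I\|_{\rm tr}\le6\sqrt{\Lambda/\ell}<1 .
\end{equation}
If $\ell\ge n/2$, then $\Pi=1$, so suppose $\ell<n/2$. We have $1-\Pi=G(T)(1-T)$ for a function $G$ with $|G|\le2$. Since $I\subset J$, we also have $(1-T)\ind_I=(P-Q)\ind_{J^c}P\ind_I$. Thus $\varepsilon\le2\|\ind_{J^c}P\ind_I\|_{\rm tr}$. For $x\in J^c$ and $y\in I$,
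\[
\frac1{n\sin(\pi(x-y)/n)}=\sum_{m\ge0}\frac{\cot^m(\pi x/n)}{n\sin(\pi x/n)}\cdot\frac{\tan^m(\pi y/n)}{\cos(\pi y/n)} .
\]
Here $|n\sin(\pi x/n)|\ge2|x|$, $\cos(\pi y/n)\ge2^{-1/2}$, and $|\cot(\pi x/n)\tan(\pi y/n)|\le\Lambda/\ell\le\frac12$. The $m$th term is therefore a kernel of rank one and norm at most $2^{-m}\sqrt{2\Lambda/\ell}$. Multiplying a kernel by $\sin\pi(x-y)$ does not increase its trace norm, as one sees by writing the sine in terms of exponentials. This proves \eqref{eps}.

Let $\sin\vartheta_j$, with $0<\vartheta_j<\pi/2$, be the nonzero singular values of $(1-\Pi)\ind_I$. Let $h_j\in L^2(I)$ be corresponding orthonormal singular vectors. The planes spanned by $\Pi h_j$ and $(1-\Pi)h_j$ are mutually orthogonal. They are also orthogonal to the complement of the $h_j$ in $L^2(I)$, and this complement lies in $\mathcal M$. Let $O$ be the unitary operator that rotates the $j$th plane by $\vartheta_j$ so as to carry $h_j$ into $\mathcal M$, and is the identity on the orthogonal complement of the planes. Then $OL^2(I)\subset\mathcal M$. The induced unitary operator $\Gamma$ on $\mathcal F(\mathfrak h)$ has a basis of eigenvectors with eigenvalues $\exp(i\sum_j\epsilon_j\vartheta_j)$, $\epsilon_j\in\{0,\pm1\}$. Hence $\|\Gamma-1\|\le\sum\vartheta_j\le\pi\varepsilon/2$.

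Finally, let $X$ be multiplication by the indicator of an event determined by the configuration in $I$. It preserves the particle number and acts on the factor $\mathcal F(L^2(I))$. So $X'=\Gamma X\Gamma^*$ acts on the factor $\mathcal F(\mathcal M)$, and $\|X-X'\|\le\pi\varepsilon$. By \eqref{onM} and \eqref{eps}, the two probabilities of the event differ by at most
\[
(8\ell\sqrt\delta)^{1/2}+12\pi\sqrt{\Lambda/\ell}\le41(\Lambda\sqrt\delta)^{1/4}.\qedhere
\]
\end{proof}

(c) Total variation does not control the number variance, which is sensitive to rare events. We therefore estimate the Fourier coefficients $\rho_k=\sum_{j=1}^ne^{-2\pi ikx_j/n}$ of the configuration directly.

\begin{lemma}\label{L5}
For every steady policy there are numbers $r_k\ge0$, $1\le k\le n/4$, such that
\[
\big|\E|\rho_k|^2-k\big|\le C\big(n\delta+\sqrt k\,r_k+r_k^2\big),\qquad \sum_kr_k^2\le2n^2\delta .
\]
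\end{lemma}

\begin{proof}
As an operator, $\rho_k=\alpha_k+\beta_k^*+\gamma_k$, where
\[
\alpha_k=\sum_{p\ge k}\an_{p-k}^*\an_p,\qquad
\beta_k=\sum_{p<0}\an_p^*\an_{p-k},\qquad
\gamma_k=\sum_{0\le p<k}\an_{p-k}^*\an_p .
\]
Set $r_k^2=\|\alpha_k\Psi\|^2+\|\beta_k\Psi\|^2+\|\gamma_k\Psi\|^2$. The commutator $[\beta_k,\beta_k^*]$ counts the particles in the $k$ modes $-k\le p<0$, so
\[
\|\beta_k^*\Psi\|^2=\|\beta_k\Psi\|^2+k-\sum_{-k\le p<0}m_p .
\]
The first claim follows on expanding $\|\rho_k\Psi\|^2$ and using \eqref{exc}.

For the second claim, label the modes $p\ge0$ in order by $j=0,1,\dots$. Let $N_j$ be their occupation numbers, and $N=\sum N_j$. The operator $\alpha_k$ lowers one label by $k$. Hence $\sum_{k\ge1}\alpha_k^*\alpha_k$ is the sum of $\sum jN_j$ and one term for each pair of particles. That term sends a pair of labels $(j,j')$ to the sum of all other ordered pairs with the same total, so it equals $-1$ on antisymmetric tensors. If $j_0$ is the number of modes with $0\le p<n/2$, we obtain Kronig's identity
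\[
\sum_{k\ge1}\alpha_k^*\alpha_k=\sum_jjN_j-\frac{N(N-1)}2
=\sum_j\big(j-j_0+\tfrac12\big)(N_j-\ind_{j<j_0})-\frac{(N-j_0)^2}2 .
\]
Here $j-j_0+\frac12=|p|-n/2$. The same identity holds for the $\beta_k$ and the modes $p<0$. By \eqref{exc},
\[
\sum_{k\ge1}\big(\|\alpha_k\Psi\|^2+\|\beta_k\Psi\|^2\big)\le n^2\delta/16 .
\]

For $k\le n/4$, the operator $\gamma_k$ is the coefficient of $e^{ikt}$ in the product
\[
\Big(\sum_{-n/4\le p<0}e^{-ipt}\an_p^*\Big)\Big(\sum_{0\le p<n/4}e^{ipt}\an_p\Big).
\]
The two factors anticommute, and the second has norm at most $\sqrt n$. Parseval's identity and \eqref{exc} give $\sum_{k\le n/4}\|\gamma_k\Psi\|^2\le n\sum_{|p|\le n/4}m_p\le n^2\delta$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{T2}
There is an absolute constant $C$ such that for every steady policy with excess $\delta$, and every $1\le L\le n$ with $L\sqrt\delta\le1$,
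\[
d(L)+|H(L)-H_*(L)|\le C(L\sqrt\delta)^{1/13}.
\]
In particular, for every $K$-efficient rule of range $R$ the left side is at most $C(\sqrt K\,L/R)^{1/13}$ whenever $1\le L\le\min(n,R/\sqrt K)$.
\end{theorem}

\begin{proof}
Put $\eta=L\sqrt\delta$, which we may assume positive. Note that $\delta\le1$. For any $\Lambda$, Lemma~\ref{L4} lets us couple the buses with CUE so that they agree on $[-\Lambda,\Lambda]$, except on an event of probability $\tau\le41(\Lambda\sqrt\delta)^{1/4}$.

Let $N$ be the number of buses in $[0,1)$. If $N\ge2$, the $N-1$ spacings between these buses satisfy $\sum g_i^{-2}\ge(N-1)^3$. Thus $\E(N-1)_+^3\le\E g_0^{-2}\le18$, and
\begin{equation}\label{third}
\E N^3\le C
\end{equation}
both for the buses and for CUE.

Consider first $d(L)$. The probability that $(g_j)_{1\le j\le L}$ lies in a set $E$ is the expected number of $i$ such that $x_i\in[0,1)$ and $(g_{i+j-1})_{1\le j\le L}\in E$. Take $\Lambda=4L\eta^{-1/5}$. This number is the same for the two configurations if they agree on $[-\Lambda,\Lambda]$ and, in case $\Lambda<n/2$, CUE has at least $L$ points in $[1,\Lambda]$. The number of CUE points in an arc has variance at most its mean, so the last condition fails with probability at most $4/\Lambda$. By \eqref{third} and the Cauchy--Schwarz inequality,
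\[
d(L)\le C(\tau+4/\Lambda)^{1/2}\le C\eta^{1/10}.
\]

For the number variance, write $\ind_{[-L/2,L/2]}(x)=\sum_kf_ke^{-2\pi ikx/n}$. Then $|f_k|\le\min(L/n,1/|k|)$ and $\sum|f_k|^2=L/n$. Fix a smooth even function $0\le\varphi\le1$ supported in $[-\frac14,\frac14]$ with $\varphi(0)=1$. Let $F$ be the function with coefficients $(1-\varphi(k/n))f_k$, and put $S=\sum_1^nF(x_j)$. By rotation invariance the $\rho_k$ are orthogonal, so
\begin{equation}\label{Hsplit}
H(L)=\E S^2+2\sum_{1\le k\le n/4}\big[1-(1-\varphi(k/n))^2\big]\,|f_k|^2\,\E|\rho_k|^2 .
\end{equation}
For CUE, Lemma~\ref{L5} with $\delta=0$ gives $\E|\rho_k|^2=k$. Also $\sum_{k\geq1} k|f_k|^4\le C(L/n)^2$. By Lemma~\ref{L5} and the Cauchy--Schwarz inequality, the sum in \eqref{Hsplit} differs from its CUE value by at most
\[
C\big(L\delta+L\sqrt\delta+L^2\delta\big)\le C\eta .
\]

The function $F$ is the difference between the periodic indicator and its convolution with a fixed Schwartz function of integral $1$. Hence $|F(x)|\le C(1+\operatorname{dist}(x,\{\pm L/2\}))^{-2}$, with distance measured on the circle. By \eqref{third}, $S$ is bounded in $L^3$ under both laws. For $\Lambda\ge L$, the contribution to $S$ from outside $[-\Lambda,\Lambda]$ has $L^3$ norm at most $C/\Lambda$. By the coupling and H\"older's inequality, $\E S^2$ differs from its CUE value by at most $C(\tau^{1/3}+1/\Lambda)$. The choice $\Lambda=L\eta^{-1/13}$ completes the proof.
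\end{proof}

As $n\to\infty$, the law of a CUE spacing converges to the Gaudin distribution, and $H_*(L)$ converges to the GUE number variance~\cite{Mehta}. Thus along any sequence of $K$-efficient rules with $K$ fixed and $R\to\infty$, we recover the two limits of~\cite{BBDS}, however fast $n$ grows. Since Theorem~\ref{T2} allows arbitrary steady policies, the conclusion also holds when the drivers minimize their effort over a larger class. They may use memory or exchange messages, provided that the rules of range $R$ remain available to them.

\section{The Departure from GUE}\label{S5}

In this final section we show that the scale $R$ in Theorem~\ref{T2} cannot be improved for any efficient rule. Call a rule \underline{reversible} if $u=s$, so that the buses form a gas in detailed balance. The rules \eqref{rule} are reversible. For comparison with part (ii) below, \eqref{cov} and \eqref{est} give $\Var y_L\le C\log(2L)$ for CUE.

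\begin{theorem}\label{T3}
For every $K$ there is a constant $A$ such that every $K$-efficient rule of range $R\ge A$ has the following properties.
\begin{itemize}
\item[(i)] $d(L)\ge1/A$ whenever $AR\le L\le n$.
\item[(ii)] If the rule is reversible, then $\Var(x_L-x_0)\ge L/(AR)$ for all integers $L$ with $R\le L\le n/5$.
\end{itemize}
\end{theorem}

The reason for (i) is as follows. To hold a wave of length $\kappa R$ at its GUE amplitude, the drivers need a restoring force proportional to $\kappa^{-1}$. An efficient rule of range $R$ can supply only one of order $\kappa^{-2}$.

\begin{proof}
In this proof $C$ may depend on $K$. We take $A^2\ge K$, so that $\delta\le1$.

(i) Let $\kappa$ be a large integer and $M=\kappa R$. Suppose that $R\ge\kappa^7$, $n\ge5M$ and
\begin{equation}\label{close}
d(4M)\le\kappa^{-8}.
\end{equation}
We will reach a contradiction when $\kappa$ is large in terms of $K$. Since $d$ is nondecreasing, this proves (i).

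Fix a smooth odd function $\varphi\not\equiv0$ supported in $[-1,1]$, and let $v$ be the periodic extension of $v_i=M^{-1}\varphi(i/M)$. Let $w$ be the tent of radius $R$ centered at $0$. Set
\[
f=\frac{v*w}R,\qquad Y=\sum_{|j|\le2M}f_j(x_j-j),\qquad Z_i=\sum_{|j|<R}w_ju_{i+j}.
\]
Since $f$ is odd, $Y$ is a function of the spacings, with mean zero under $\nu$. The variables $Y$ and $Z_i$, $|i|\le M$, are functions of the $4M$ spacings between $x_{-2M}$ and $x_{2M}$. We use the same functions under $\nu$.

We have $\|v\|_1\le C$. For large $\kappa$ we have $c/M\le|f|^2\le C/M$, because $|f_j-v_j|\le C/(\kappa M)$. Oddness and two summations by parts give $|\hat f|\le|\hat v|\le C\min(M|q|,(M|q|)^{-2})$. Therefore
\begin{equation}\label{sums}
\frac1n\sum_q|\hat v(q)|^2|q|^a\le CM^{-1-a},\qquad -1\le a\le1 .
\end{equation}
By Lemma~\ref{L3} and log-concavity, $\E_\nu Y^2\le C$ and $\E_\nu Y^4\le C$. By \eqref{basic}, Lemma~\ref{L2} and \eqref{tent}, $\E_\mu Z_i^2\le C$.

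Let $\chi(t)=\kappa^2\tanh(t/\kappa^2)$. Apply \eqref{steady} to a primitive of $\chi$ composed with $Y$, cut off outside the simplex. Since $f\cdot u=R^{-1}\sum v_iZ_i$, we get
\[
\sum_{|i|\le M}v_i\,\E_\mu[Z_i\chi(Y)]=-\tfrac12R|f|^2\,\E_\mu\chi'(Y).
\]
We change this identity in three steps, each at a cost of $O(\kappa^{-2})$.
\begin{itemize}
\item Replace $Z_i$ by its truncation $\bar Z_i$ to $[-\kappa^4,\kappa^4]$. Here $\E_\mu|Z_i-\bar Z_i|\le C\kappa^{-4}$ and $|\chi|\le\kappa^2$.
\item Replace $\mu$ by $\nu$, using \eqref{close}. This hypothesis also gives $\E_\nu\bar Z_i^2\le C$.
\item Replace $\chi(Y)$ by $Y$ and $\chi'(Y)$ by $1$. Here $|\chi(t)-t|+|1-\chi'(t)|\le2t^2/\kappa^2$.
\end{itemize}
The result is
\begin{equation}\label{need}
\sum_{|i|\le M}v_i\,\E_\nu[\bar Z_iY]\le-\frac c\kappa+\frac C{\kappa^2}.
\end{equation}

We now estimate the left side using locality. Under $\nu$ we have $s=b$. With $\lambda_\pm$ taken for $\nu$, define $z$ by $\hat z=\hat f/(2\lambda_+)$ and $\hat z(0)=0$. By \eqref{ibp} and \eqref{cross},
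\[
2\E_\nu[Y(z\cdot b)]=-f\cdot z,\qquad 4\E_\nu(z\cdot b)^2=f\cdot z .
\]
Hence by \eqref{cov}, \eqref{est} and \eqref{sums},
\[
\E_\nu(Y+2z\cdot b)^2=\E_\nu Y^2-f\cdot z
\le\frac1n\sum_q|\hat f|^2\Big(\frac1{2\lambda_-}-\frac1{2\lambda_+}\Big)\le CM^{-1/2}\le C\kappa^{-4}.
\]
Using invariance under $i\mapsto i+1$, we conclude that the left side of \eqref{need} equals
\[
-2\E_\nu[\bar Z_0(W\cdot b)]+O(\kappa^{-2}),\qquad W_j=\sum_{|i|\le M}v_iz_{i+j}.
\]

The transform $\hat W=|\hat v|^2\hat w/(2R\lambda_+)$ is real and even, so $W$ is even. By \eqref{est} and \eqref{sums} with $a=1$, the second differences of $W$ are $O(M^{-2})$. For $|j|\le3R$ it follows that
\[
|W_j-W_0|\le C\kappa^{-2},\qquad |W_{j+1}-W_j|\le C\kappa^{-2}/R .
\]
Let $W'$ be the product of $W-W_0$ with the periodic cutoff that equals $1$ for $|j|\le2R$ and falls linearly to $0$ at $|j|=3R$. The computation for \eqref{tent} gives $[W']^2\le C\kappa^{-4}$.

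The sequence $W-W'$ is constant on $|j|\le2R$, while $\bar Z_0$ depends only on the spacings between $x_{-2R}$ and $x_{2R}$. By \eqref{ibp}, and then Lemma~\ref{L2} for the policy $u=b$,
\[
|\E_\nu[\bar Z_0(W\cdot b)]|=|\E_\nu[\bar Z_0(W'\cdot b)]|\le C\kappa^{-2}.
\]
So the left side of \eqref{need} is $O(\kappa^{-2})$, which is a contradiction for large $\kappa$.

(ii) Let $J_k=\E s_0s_k=J_{-k}$. Since $s_0=u_0$, \eqref{ibp} gives $J_k=0$ for $R<|k|\le n/2$. Since $\sum_1^ns_i=0$, it follows that for every sequence $w$,
\[
\E(w\cdot s)^2=-\sum_{k=1}^RJ_k\sum_{i=1}^n(w_{i+k}-w_i)^2 .
\]
For an integer $m\ge1$ with $(2m+1)R\le n$, let $w^{(m)}$ be the periodic extension of $(m-|j|/R)_+$. Its corners are at least $R$ apart. So increasing $m$ by one adds $2k^2/R$ to the inner sum for each $k\le R$, and $\E(w^{(m)}\cdot s)^2$ is an affine function of $m$. For $m=1,2$ it lies in $[0,C]$ by Lemma~\ref{L2} and \eqref{tent}. It is therefore at most $Cm$.

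Take $m=\lceil L/R\rceil\le2L/R$, which is allowed because $5L\le n$. By \eqref{ibp},
\[
\frac LR=w^{(m)}_0-w^{(m)}_L=2\E[(y_L-L)(w^{(m)}\cdot s)]\le C\sqrt{\Var y_L}\,\sqrt{L/R}.
\]
This proves (ii), after enlarging $A$.
\end{proof}

It remains open whether the lower bounds in Theorems~\ref{T1} and~\ref{T3} hold for drivers who remember the past motion of their neighbors. Such drivers could try to pass information along the line through their own movements.

\end{document}
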